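# Almost Global Convergence of the Continuous-Time Two-Frames Kalman Filter with Isotropic Noise and Accurate Gyroscopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariant extended Kalman filter (IEKF) on the two-frames group often recovers from very large attitude errors, but its general convergence theory is local. We prove that, used as a continuous-time observer, it converges exponentially from almost every initial estimate and for every positive definite initial covariance. This holds for uniformly observable and controllable natural two-frames systems on SO(2) or SO(3) with bounded coefficients. The noise matrices must not depend on the estimate, the vector and output noises must be isotropic, and the gyroscope noise must lie below a threshold. In 3D we also require that the excitation have a mean, or that the gyroscope covariance be matched to it. The proof rests on an exact separation of the filter into a linear Kalman filter and an attitude filter.

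We then treat 3D navigation with fixed-frame outputs, IMU biases and a lever arm, which is not group affine. Under similar assumptions, and for initial calibration errors below a fixed bound, the basin of attraction comes to include almost every initial estimate as the bias covariance tends to zero. Two counterexamples show that almost global convergence can fail for large gyroscope noise, and for the usual discrete-time update.

## 1 Introduction

A navigation system switched on in a moving vehicle does not know which way it points. Its heading error may reach 180°, far outside the range where linearization is justified. Alignment is therefore traditionally left to a separate coarse procedure, run before the Kalman filter.

The invariant extended Kalman filter (IEKF) [2] has an error equation that does not depend on the estimate. In [1], Barrau and Bonnabel obtained this property for a large class of navigation problems, the natural two-frames systems, by means of the two-frames group (TFG). Their convergence guarantee for the resulting TFG-IEKF is local, and they give none in the presence of gyroscope bias. Experiments suggest that much more is true. In a planar problem with a 200° standard deviation on the initial heading, [5] reports convergence in 98% of the runs for a TFG-IEKF, against 14% for the EKF. To our knowledge, non-local results on the IEKF concern only degenerate situations, such as exactly known constraints, or perfect odometry with a known initial position [3, 4].

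Global guarantees have instead been obtained with other algorithms. These include complementary filters for the attitude [6, 7], hybrid observers [8], synchronous observers with auxiliary states [9, 10], and linear embeddings followed by a projection on the group [11]. None of them uses the Kalman gain of the invariant error. The question thus remains: *does the IEKF itself, with the gain of its own Riccati equation, converge from almost anywhere?*

We answer positively for isotropic noise and accurate gyroscopes, under the assumptions listed in the abstract, and negatively in general. The mechanism is that, with perfect gyroscopes, the TFG-IEKF carries the exact linear Kalman estimate of the vectors for *every* possible attitude, however wrong its own attitude is.

Several ingredients come from earlier work. The coordinates we use for the covariance are those of Friedland [12]. The cascade we find inside the IEKF resembles the one that van Goor, Hamel and Mahony build by design [9]. The analysis of an EKF as an averaged gradient algorithm goes back to Ljung [13]. The explicit solution of the scalar-gain attitude filter is in [14], and the robustness of gradient-like systems is studied in [15].

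Section 2 recalls the systems and the filter. Section 3 proves the separation property (Thm. 1), and Section 4 proves almost global convergence (Thm. 2). Section 5 treats examples, inertial navigation with biases (Thm. 3), and the two counterexamples (Thm. 4 and Prop. 3). Technical proofs are gathered in the Appendix.

## 2 Natural two-frames systems and their Kalman filter

**Notation.** The group $G=SO(d)$, $d\in\{2,3\}$, acts term by term on tuples of vectors of $\mathbb R^d$. The symbol $*$ denotes this action and that of the Lie algebra $\mathfrak g$, identified with $\mathbb R$ or $\mathbb R^3$. We write $[\xi]$ for the skew matrix of $\xi\in\mathfrak g$, and define $L_v\xi=\xi*v$. A matrix is *isotropic* if it commutes with the action. If $D$ is isotropic, so is $D^T$, and $DL_v=L_{Dv}$. Coefficients are piecewise continuous functions of $t\ge0$.

### 2.1 A normal form

The TFG law of [1] is
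$$(R_1,x_1,X_1)\bullet(R_2,x_2,X_2)=(R_1R_2,\ x_1+R_1*x_2,\ X_2+R_2^{-1}*X_1),$$
where $x$ gathers the fixed-frame vectors and $X$ the body-frame vectors. A natural two-frames system with a fixed-frame output reads
$$\begin{aligned}\dot R&=[o]R+R[\omega], & \dot x&=Fx+d_1+R*(CX+u_1),\\ \dot X&=\Phi X+d_2+R^{-1}*(\Gamma x+u_2), & y&=H^xx+R*(H^XX+b).\end{aligned}$$
The matrices $F,C,\Phi,\Gamma,H^x,H^X$ and the maps $x\mapsto o*x$, $X\mapsto\omega*X$ are isotropic.

The exchange of frames $(R,x,X)\mapsto(R^{-1},X,x)$ reverses products. It turns body-frame outputs and right-invariant errors into fixed-frame outputs and left-invariant errors. Sections 2 to 4 therefore cover both kinds of output.

**Proposition 1 (Normal form).** A known change of variables brings the system to the form
$$\boxed{\dot R=0,\qquad \dot w=Aw+a+R*c,\qquad y=Hw+R*b,}\tag{1}$$
with $A,H$ isotropic. It maps the TFG-IEKF to the IEKF of (1), and leaves isotropic covariances unchanged.

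**Proof.** Let $\dot O=[o]O$ and $\dot\Omega=\Omega[\omega]$, both starting at $I$. Take $O^{-1}R\Omega^{-1}$ as the new $R$, let $w=O^{-1}*(x,R*X)$, and replace $y,b$ by $O^{-1}*y,\ \Omega*b$. Differentiation gives (1) with
$$A=\begin{pmatrix}F-o*&C\\ \Gamma&\Phi+\omega*\end{pmatrix},\quad H=(H^x,H^X),\quad a=O^{-1}*(d_1,u_2),\quad c=\Omega*(u_1,d_2).$$
This change consists of a left and a right translation, followed by the isomorphism $(R,x,X)\mapsto(R,(x,R*X))$ onto a semidirect product. The left-invariant error is conjugated by $(\Omega,0,0)$. Hence the linearized error, its covariance and the innovation are all rotated by $\Omega$. ∎

### 2.2 The filter and its tuning

The invariant error is $E=\hat R^{-1}R$, $e=\hat R^{-1}*(w-\hat w)$, and the innovation is $Z=\hat R^{-1}*(y-H\hat w)-b$. The continuous-time TFG-IEKF is
$$\boxed{\begin{gathered}\dot{\hat R}=\hat R[\alpha],\qquad \dot{\hat w}=A\hat w+a+\hat R*(c+\kappa),\qquad \binom{\alpha}{\kappa}=P\mathcal C^TWZ,\\ \dot P=\mathcal AP+P\mathcal A^T+Q-P\mathcal C^TW\mathcal CP,\end{gathered}}\tag{2}$$
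where
$$\mathcal A=\begin{pmatrix}0&0\\L_c&A\end{pmatrix},\qquad \mathcal C=(L_b,H).$$
Here $W\succeq0$ is the inverse measurement covariance. It may vanish at times, to model intermittent sensors. As in [1, 2], convergence refers to the filter fed with noise-free data.

We call a linear system *uniformly observable* (with weight $W$), or *uniformly controllable* (by the process noise), if the corresponding Gramian over all windows of some fixed length is bounded below by a positive multiple of $I$.

**Definition 1 (Admissible tuning).** The tuning
$$Q=\operatorname{diag}(0,\bar Q)+\varepsilon^2\Lambda$$
is admissible if the following hold.

1. $A,H,b,c,\bar Q,W,\Lambda$ are bounded, and depend neither on the estimate nor on $\varepsilon$.
2. $\bar Q\succeq0$ and $W$ are isotropic, $\Lambda\succeq0$, and the attitude block $\Lambda_R$ of $\Lambda$ is uniformly positive definite.
3. $(A,\bar Q)$ is uniformly controllable and $(\mathcal A,\mathcal C)$ is uniformly observable.

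The parameter $\varepsilon$ is the gyroscope noise level. For isotropic sensors, fixed-frame outputs and no vector $X$, the noise model of [1] is exactly of this form, with $\Lambda=\operatorname{diag}(I,0)$. Otherwise gyroscope noise also enters the error through $L_{\hat X}$, or through $L_{\hat x}$ for body-frame outputs. Condition 1 then asks that this factor be evaluated on a bounded nominal signal.

We use the classical stability theorem for the Kalman–Bucy filter [16, 17].

**(K)** For a uniformly observable and controllable system with bounded coefficients, every Riccati solution with $P(0)\succ0$ is bounded with bounded inverse, and its closed loop is exponentially stable. The difference of two such solutions tends to zero.

For an admissible tuning, (K) applies to $(A,H,\bar Q)$, by restricting observability to zero attitude errors. It also applies to $(\mathcal A,\mathcal C,Q)$ when $\varepsilon>0$. Indeed, adjoint solutions obey $\dot\lambda_1=-L_c^T\lambda_2$ and $\dot\lambda_2=-A^T\lambda_2$. The $\bar Q$ part of the controllability Gramian bounds $\lambda_2$, and the $\Lambda$ part then bounds $\lambda_1$.

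## 3 The separation property

### 3.1 Two-stage coordinates for the covariance

Any $P\succ0$ split into two blocks is uniquely written
$$P=U^{-1}\operatorname{diag}(P_1,\bar P)U^{-T},\qquad U=\begin{pmatrix}I&0\\-S&I\end{pmatrix}.$$
Thus $S$ is the regression of the second block on the first, and $\bar P$ is the conditional covariance.

**Lemma 1.** Consider the Riccati equation of (2) for $\mathcal A=\begin{pmatrix}0&0\\A_1&A_2\end{pmatrix}$, $\mathcal C=(C_1,C_2)$ and any symmetric $Q$. Put $\tilde Q=UQU^T$, $M=C_1+C_2S$ and $\bar K=\bar PC_2^TW$. Then
$$\begin{aligned}\dot P_1&=\tilde Q_{11}-P_1M^TWMP_1,\\ \dot S&=A_1+A_2S-\bar KM+\tilde Q_{21}P_1^{-1},\\ \dot{\bar P}&=A_2\bar P+\bar PA_2^T+\tilde Q_{22}-\bar PC_2^TWC_2\bar P.\end{aligned}\tag{3}$$
The two blocks of the gain are $K_1=P_1M^TW$ and $\bar K+SK_1$.

**Proof.** The matrix $UPU^T$ solves the Riccati equation with coefficients
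$$U\mathcal AU^{-1}+\dot UU^{-1}=\begin{pmatrix}0&0\\A_1+A_2S-\dot S&A_2\end{pmatrix},\qquad \mathcal CU^{-1}=(M,C_2),\qquad\tilde Q.$$
Its three blocks give (3). The gain is $U^{-1}\operatorname{diag}(P_1,\bar P)(M,C_2)^TW$. ∎

### 3.2 A linear filter inside the IEKF

Given an isotropic $\Sigma(0)\succ0$ and a vector $s(0)$, define
$$\begin{aligned}\dot\Sigma&=A\Sigma+\Sigma A^T+\bar Q-\Sigma H^TWH\Sigma, & K^\circ&=\Sigma H^TW,\\ \dot s&=As+c-K^\circ m, & m&=b+Hs.\end{aligned}\tag{4}$$
By uniqueness, $\Sigma$ remains isotropic. For an admissible tuning $F^\circ=A-K^\circ H$ is exponentially stable, so $s$ and $m$ are bounded.

**Definition 2 (Separated error and excitation).** The separated error and the excitation are
$$\eta=R^{-1}*\big(w-\hat w-R*s+\hat R*s\big),\qquad J=L_m^TWL_m.$$

The pair $(E,\eta)$ is a global coordinate system for the estimate, and $e=E*\eta+E*s-s$.

**Lemma 2.** For arbitrary corrections $\alpha,\kappa$, we have
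$$\boxed{\begin{gathered}Z=E*(m+H\eta)-m,\qquad \dot E=-[\alpha]E,\\ \dot\eta=F^\circ\eta-E^{-1}*(\kappa-K^\circ Z-\alpha*s).\end{gathered}}\tag{5}$$

**Proof.** We omit the symbol $*$. The equation for $E$ follows from $\dot R=0$. By isotropy of $H$,
$$\hat RZ=H(w-\hat w)+(R-\hat R)b=RH\eta+(R-\hat R)m.$$
Differentiating $R\eta$ gives
$$R\dot\eta=RA\eta-\hat R(\kappa-\alpha s)+K^\circ(R-\hat R)m.$$
Substitute $(R-\hat R)m=\hat RZ-RH\eta$. ∎

This leads to our first main result.

**Theorem 1 (Exact separation).** Let $\varepsilon=0$, and let $\bar Q,W$ be isotropic. Suppose that $\bar P(0)=\Sigma(0)$ and $S(0)=L_{s(0)}$, as holds when $P(0)$ is block diagonal with an isotropic vector block. Then $\bar P=\Sigma$ and $S=L_s$ at all times, and for every initial error
$$\dot\eta=F^\circ\eta.$$
Moreover, for any piecewise continuous signal $y$ and every $R'\in G$, the vector $\hat w+R'*s-\hat R*s$ solves the linear Kalman filter equation of (1) with known attitude $R'$.

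**Proof.** Here $\tilde Q=\operatorname{diag}(0,\bar Q)$. Since $DL_v=L_{Dv}$ for isotropic $D$, the pair $(L_s,\Sigma)$ solves the last two equations of (3). Hence $\kappa=K^\circ Z+\alpha*s$, and (5) gives the equation for $\eta$.

Now let $\zeta=\hat w-\hat R*s$. The terms $\hat R*(\alpha*s)$ cancel in its derivative, which leaves
$$\dot\zeta=A\zeta+a+K^\circ\hat R*(Z+m)=A\zeta+a+K^\circ(y-H\zeta).$$
Therefore $z=\zeta+R'*s$ satisfies $\dot z=Az+a+R'*c+K^\circ(y-Hz-R'*b)$. ∎

The log-linear property of [2] concerns propagation only. Theorem 1 gives an exactly linear equation for $\eta$ with the measurement updates included.

**Remark 1.** In the setting of Theorem 1, let $d=2$ and $\eta(0)=0$. The heading error obeys $\dot\theta=-P_1J\sin\theta$, while $\dot P_1=-JP_1^2$. So $\tan(\theta/2)/P_1$ is constant: $\tan(\theta/2)$ contracts exactly as the linearized error does.

## 4 Almost global convergence

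### 4.1 Statement

From now on $\Sigma(0)=I$ and $s(0)=0$. A bounded signal $J$ *has mean* $\bar J$ if $\frac1T\int_t^{t+T}J\to\bar J$ as $T\to\infty$, uniformly in $t$.

**Theorem 2 (Almost global convergence).** Consider a natural two-frames system with an admissible tuning, in one of the following cases:

- **(a)** $d=2$;
- **(b)** $d=3$, $\Lambda_R=I$, and $J$ has a mean;
- **(c)** $d=3$, and $\Lambda_R-J$ has mean zero.

There is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, every $P(0)\succ0$ and every true initial state, the invariant error of (2) converges exponentially to the identity for all initial estimates in an open set of full measure.

Cases (a) and (b) allow the physical gyroscope covariance. Case (c) puts no condition on the motion beyond Definition 1. Indeed, Proposition 2 below shows that the moving average $\Lambda_R(t)=\frac1T\int_{t-T}^tJ$ is a valid causal choice for $t\ge T$.

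### 4.2 Two ingredients

Both are proved in the Appendix. The symbols $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$, uniformly in time. The first ingredient says that small gyroscope noise nearly preserves the structure of Theorem 1.

**Proposition 2.** For an admissible tuning, $J$ is *persistent*: $\int_t^{t+T}J$ is uniformly positive definite for some $T$. For small $\varepsilon$ and any $P(0)\succ0$, there is a time $t_0$ after which
$$P_1=\varepsilon\Pi,\qquad \Pi,\ \Pi^{-1}=O(1),\qquad S=L_s+O(\varepsilon),\qquad\bar P=\Sigma+O(\varepsilon).$$
In cases (b) and (c) we also have $\Pi=\Pi_*+o(1)$, with $\Pi_*=\bar J^{-1/2}$ and $\Pi_*=I$ respectively. These bounds do not depend on $P(0)$.

For the second ingredient, let $\mathbb S$ be the sphere of unit quaternions $q=(q_0,\mathbf q)$ when $d=3$, and the circle of those with vertical axis when $d=2$. Write $\mathbf 1=(1,0)$ and $\mathcal D=\mathbb S\times\{\eta\in\mathbb R^k:|\eta|\le1\}$.

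**Lemma 3.** Let $\mathcal F$ be a $C^1$-compact family of maps $\mathbb S\to\mathbb S$. Let $\mathcal E\subset\{q_0=0\}$ be compact, $\ell:\mathbb S\to\mathbb R$ continuous, and $0<\rho<1$. Assume that for all $f\in\mathcal F$:

1. $f(\pm\mathbf1)=\pm\mathbf1$ and $|Df(\pm\mathbf1)|\le\rho$.
2. $\ell(\mathcal E)$ is finite, and $\ell\circ f\le\ell$, strictly outside $\mathcal E\cup\{\pm\mathbf1\}$.
3. At each point of $\mathcal E$ we have $Df\,\mathbf1=\lambda\mathbf1$ for some $\lambda\ge1/\rho$. There, $Df$ maps tangent vectors orthogonal to $\mathbf1$ to vectors orthogonal to $\mathbf1$, with operator norm at most $\rho\lambda$.

Then there are $\vartheta\in(0,1)$ and open neighborhoods $\mathcal U_\pm$ of $(\pm\mathbf1,0)$ with the following property. Let $g_n$ be diffeomorphisms of $\mathbb S\times\mathbb R^k$, each $\vartheta$-close in $C^1(\mathcal D)$ to a map $(q,\eta)\mapsto(f_n(q),0)$ with $f_n\in\mathcal F$. Then the $g_n$ are uniform contractions of each $\mathcal U_\pm$ into itself, and the orbit of almost every point of $\mathcal D$ enters $\mathcal U_+$ or $\mathcal U_-$.

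### 4.3 Proof of Theorem 2

*Step 1: reduction to the attitude.* Lift $E$ to $q\in\mathbb S$, so that
$$\dot q_0=\tfrac12\alpha\cdot\mathbf q,\qquad\dot{\mathbf q}=-\tfrac12(q_0\alpha+\alpha\times\mathbf q).\tag{6}$$
Write $W^{1/2}m=(m_i)_i$. For $d=3$ we have $J=\sum_i(|m_i|^2I-m_im_i^T)$. The formula $Ev=v+2q_0\mathbf q\times v+2\mathbf q\times(\mathbf q\times v)$ gives
$$L_m^TW(E*m-m)=\sum_im_i\times Em_i=2(q_0J\mathbf q+\mathbf q\times J\mathbf q)=:\gamma(J,q).$$
The same holds for $d=2$, with $J$ a scalar.

Let $Y_t$ be the vector field (6) with $\alpha=\Pi(t)\gamma(J(t),q)$ in case (a), and with $\alpha=\Pi_*\gamma(J(t),q)$ otherwise. By Lemma 1,
$$\alpha=\varepsilon\Pi M^TWZ,\qquad\kappa-K^\circ Z-\alpha*s=\big(\bar K-K^\circ+(S-L_s)K_1\big)Z.$$
By Proposition 2 we have $M=L_m+O(\varepsilon)$ for $t\ge t_0$, and (5) becomes
$$\dot\eta=F^\circ\eta+O(\varepsilon)(1+|\eta|),\qquad\dot q=\varepsilon Y_t(q)+\varepsilon\big(O(|\eta|)+o(1)\big).\tag{7}$$
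The remainders are polynomial in $q$ and affine in $\eta$, with coefficients of the indicated orders, so these bounds can be differentiated. The equations are also affine in $\eta$ before $t_0$. Hence solutions exist for all time, and the flow consists of diffeomorphisms.

As $F^\circ$ is exponentially stable, there are constants $C,\nu>0$ such that, for small $\varepsilon$ and $t\ge t_1\ge t_0$,
$$|\eta(t)|\le Ce^{-\nu(t-t_1)}|\eta(t_1)|+C\varepsilon.\tag{8}$$
Every solution thus eventually remains in $\mathcal D$.

Let $g_n$ be the flow from $t_0+n/\varepsilon$ to $t_0+(n+1)/\varepsilon$. On such an interval, starting at time $t_1$, consider a solution issued from $\mathcal D$ and a variation $(q',\eta')$ of initial norm one. As for (8),
$$|\eta'(t)|\le Ce^{-\nu(t-t_1)}+C\varepsilon\sup_{[t_1,t]}|q'|.$$
Since $|\dot q'|\le C\varepsilon(|q'|+|\eta'|)$, Gronwall's lemma bounds $q'$. It follows that $\varepsilon\int(|\eta|+|\eta'|)=O(\varepsilon)$ over the interval. A second use of Gronwall's lemma shows that $g_n$ is $o(1)$-close in $C^1(\mathcal D)$ to $(\phi_n(q),0)$, where $\phi_n$ is the flow of $\varepsilon Y_t$ over the same interval.

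*Step 2: cases (a) and (c).* The gain is a scalar $\Pi$, equal to 1 in case (c). Expanding (6) gives
$$Y_t(q)=\Pi\big[(\mathbf q\cdot J\mathbf q)\,q-(0,J\mathbf q)\big].$$
So $\phi_n(q)$ is the normalization of $(q_0,\Psi\mathbf q)$, where $\Psi$ is the transition matrix of $-\varepsilon\Pi J$.

Over a window of length $T$, this transition matrix is $I-\varepsilon\int\Pi J+O(\varepsilon^2)$. By persistence, over the whole interval we have $|\Psi|\le\rho<1$ and $|\Psi^{-1}|\le C$, with $\rho$ and $C$ independent of $\varepsilon$ and $n$.

Let $\mathcal F$ be the family of normalized maps with these bounds, let $\mathcal E=\{q_0=0\}$, and let $\ell=|\mathbf q|^2$. Conditions 1 and 2 of Lemma 3 are immediate. Condition 3 holds with $\lambda=1/|\Psi\mathbf q|$.

*Step 3: case (b).* The field $Y_t$ is linear in $J(t)$, and the primitive of $\varepsilon(J-\bar J)$ is $o(1)$ on intervals of length $1/\varepsilon$. Integrate by parts in the equation and in its variational equation, and apply Gronwall's lemma. This shows that $\phi_n$ is $o(1)$-close in $C^1$ to the time-one map $f$ of (6) with $\alpha=\bar J^{-1/2}\gamma(\bar J,q)$. We take $\mathcal F=\{f\}$.

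Along this averaged flow, $\ell=\mathbf q\cdot\bar J\mathbf q$ satisfies
$$\dot\ell=-\tfrac12\gamma\cdot\bar J^{-1/2}\gamma.$$
The two terms of $\gamma$ are orthogonal. So $\gamma$ vanishes only at $\pm\mathbf1$ and on the set $\mathcal E$ where $q_0=0$ and $\mathbf q$ is an eigenvector of $\bar J$. This gives condition 2. The linearization at $\pm\mathbf 1$ is $-\bar J^{1/2}$, which gives condition 1.

At a point of $\mathcal E$, choose a direct orthonormal eigenbasis of $\bar J$ beginning with $\mathbf q$, with eigenvalues $j_1,j_2,j_3>0$. In the tangent basis made of $\mathbf1$ and the two other eigenvectors, the linearization is
$$\operatorname{diag}\Big(\sqrt{j_1},\ \frac{j_1-j_2}{\sqrt{j_3}},\ \frac{j_1-j_3}{\sqrt{j_2}}\Big).$$
The form of $J$ implies $j_1\le j_2+j_3$. Thus $j_1-j_2\le j_3$ and $j_1-j_2<j_1$, so $j_1-j_2<\sqrt{j_1j_3}$. The same holds with the indices 2 and 3 exchanged. The first rate is therefore positive and strictly the largest, which gives condition 3 for $\rho$ close to 1.

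*Step 4: conclusion.* Choose $\varepsilon_0$ so that the $g_n$ are $\vartheta/2$-close to the maps of Lemma 3. They fix $(\pm\mathbf1,0)$, so every orbit entering $\mathcal U_\pm$ converges exponentially. The bounds on variations in Step 1 extend this to intermediate times.

The initial conditions of such orbits form an open set. Every other orbit is, at some time $t_0+n/\varepsilon$, in the exceptional null subset of $\mathcal D$ given by Lemma 3 for that starting time. The remaining initial conditions thus lie in a countable union of diffeomorphic images of null sets. ∎

**Remark 2.** Multiplying $Q$, $W^{-1}$ and $P(0)$ by one constant does not change the gain. Theorem 2 can therefore be used with a gyroscope of any quality, provided $\bar Q$ and $W^{-1}$ are inflated by a large common factor.

## 5 Applications

### 5.1 Natural systems

To apply Theorem 2, one writes the normal form and checks Definition 1. In the plane nothing else is needed. This covers the car with unknown lever arm of [1], for lever-arm errors of any size. In 3D, $J$ has a mean whenever $A,H,\bar Q,W$ are constant and $b,c$ are almost periodic, since $m$ is then almost periodic up to a decaying term.

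*Position-aided inertial navigation.* Here $\dot v=g+Ru$, $\dot p=v$ and $y=p$, so $c=(R(0)^{-1}(\ddot p-g),0)$. With constant noise parameters, case (b) covers every uniformly observable motion with almost periodic acceleration. The filter is that of [1, 2], with no change.

*Inertial navigation with known landmarks.* The outputs are $R^T(r^i-p)$. After the exchange of frames, $A,H,b,c$ are constant, and three non-collinear landmarks give observability. With constant $\bar Q$ and $W$, case (b) applies to every motion.

### 5.2 Inertial navigation with IMU biases

Let $d=3$, and let $X$ be a constant tuple of body-frame vectors in the system
$$\dot R=R[\omega+B_1X],\qquad\dot x=Fx+d_1+R*(u+B_2X),\qquad y=Hx+R*(b+B_3X).\tag{9}$$
All coefficients are bounded and $F,H$ are isotropic. The matrices $B_i$ need not be isotropic. This includes GNSS-aided navigation with gyroscope bias, accelerometer bias and lever arm. The frame dynamics is generic in the terminology of [1], and the Riccati equation now depends on the estimate.

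We consider the TFG-IEKF of (9), with Jacobians and noise matrix evaluated at the estimate. It is tuned with gyroscope noise $\varepsilon^2I$, vector noise $\bar Q$, and a random walk of covariance $\mu^2I$ on $X$. Initially the navigation error has covariance $P_0\succ0$, and $X-\hat X$ is uncorrelated with it and has covariance $\mu I$.

**Theorem 3.** Suppose that (9), with $X$ frozen at its true value, satisfies case (b) of Theorem 2 with $\Lambda=\operatorname{diag}(I,0)$. Suppose that the linearization of (9) along the true trajectory is uniformly observable. Fix $\varepsilon\in(0,\varepsilon_0]$ and $P_0$.

Then there are $\delta_*>0$ and an open set $\mathcal O$, of full measure among the initial estimates with $|X-\hat X(0)|<\delta_*$, with the following property. For every compact $\mathcal K\subset\mathcal O$ and all sufficiently small $\mu>0$, the errors on $R$, $x$ and $X$ tend exponentially to zero from every initial estimate in $\mathcal K$.

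In particular, if the initial estimate is drawn from a density on $\{|X-\hat X(0)|<\delta_*\}$, the probability of convergence tends to one as $\mu\to0$.

**Proof.** *Step 1: equations.* Let $\delta=X-\hat X$, and let $\xi=(\xi_R,e)$ with $\xi_R=\log E$ near the identity. To first order, the third component of the TFG error is $\delta+L_{\hat X}\xi_R$. We express the covariance in the variables $(\delta,\xi)$.

The Jacobians then take the form of Lemma 1, with
$$A_1=\mathcal B=\binom{B_1}{B_2},\qquad A_2=\mathcal A,\qquad C_1=B_3,\qquad C_2=\mathcal C.$$
In this proof $\mathcal A,\mathcal C$ denote the navigation Jacobians in the original frames, with the signals corrected by $\hat X$. They are within $O(|\delta|)$ of their true values. The noise matrix is $\operatorname{diag}(\mu^2I,Q)$.

Since the change of variables depends on $\hat X$, its derivative adds the block $\mu N=-(L_{\dot{\hat X}},0)$ to the upper right corner of the dynamics Jacobian. We count its contribution as part of the symmetric matrix in Lemma 1. With $P_1=\mu\Pi$, this gives
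$$\begin{aligned}\dot\delta&=-\mu\Pi M^TWZ,\qquad N=-(L_{\Pi M^TWZ},0),\\ \dot\Pi&=\mu\big(I+NS\Pi+\Pi S^TN^T-\Pi M^TWM\Pi\big),\\ \dot S&=\mathcal B+\mathcal AS-\bar KM+\bar PN^T\Pi^{-1}-\mu S(\Pi^{-1}+NS),\\ \dot{\bar P}&=\mathcal A\bar P+\bar P\mathcal A^T+Q-\bar P\mathcal C^TW\mathcal C\bar P+\mu\big(\mu SS^T-SN\bar P-\bar PN^TS^T\big).\end{aligned}\tag{10}$$
The navigation correction is $\bar KZ-S\dot\delta$, and $(\Pi,S,\bar P)$ starts at $(I,0,P_0)$. The closed loop is smooth in $\mu$, including at $\mu=0$.

Let $P^\circ,S^\circ,M^\circ$ be obtained by setting $\mu=0$, $\delta=0$ and $Z=0$ in (10). Thus $P^\circ$ is the covariance of the filter that knows $X$. Its linearized closed loop $\mathcal A^\circ$ is exponentially stable by (K). Hence $S^\circ$ is bounded, and $M^{\circ T}WM^\circ$ is persistent by Lemma 4 of the Appendix.

*Step 2: a basin that does not shrink with $\mu$.* We claim that there is $r_0>0$ such that, for all small $\mu>0$, exponential convergence follows if at some time
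$$|\xi|,\ |\delta|,\ |\Pi-I|,\ |S-S^\circ|,\ |\bar P-P^\circ|<r_0.\tag{11}$$

Take $r$ small and $\mu,r_0\le r^2$. Consider the maximal interval after that time on which
$$|\xi|+|\delta|\le r^2,\qquad|S-S^\circ|+|\bar P-P^\circ|\le r,$$
and on which $\Pi$ stays within a factor 2 of the bounds of Lemma 5. Constants below do not depend on $r$, $r_0$, $\mu$ or the starting time.

On this interval $N=O(r^2)$, and $D=\bar P-P^\circ$ obeys $\dot D=\mathcal A^\circ D+D\mathcal A^{\circ T}+O(r^2)$. So $D=O(r^2)$. The equation for $S$ then gives $S-S^\circ=O(r^2)$. For small $r$, Lemma 5 applies to $\Pi$. The bounds on the covariance are thus never reached.

Put $\zeta=\xi-S\delta$. Then $Z=M\delta+z$, with $z=\mathcal C\zeta+O(r^2)(|\zeta|+|\delta|)$. Up to quadratic terms, $\dot\xi=\mathcal A\xi+\mathcal B\delta-\bar KZ+S\dot\delta$. Using the equation for $S$, we get
$$\dot\zeta=\mathcal A^\circ\zeta+O(r)(|\zeta|+|\delta|).$$
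Let $V_1=\delta^T\Pi^{-1}\delta$, and let $V_2$ be a quadratic Lyapunov function of $\mathcal A^\circ$ evaluated at $\zeta$. From (10), by completing the square,
$$\dot V_1\le\mu\big(-\tfrac12|\Pi^{-1}\delta|^2+z^TWz\big).$$
So there are $\nu,C>0$ such that
$$\dot V_1\le\mu(-\nu V_1+CV_2),\qquad\dot V_2\le-\nu V_2+Cr^2V_1.$$
For small $r$, the function $\max(V_1,2CV_2/\nu)$ therefore decays at rate at least $\mu\nu/2$. In particular $|\xi|+|\delta|=O(r_0)$. If $r_0$ is small enough compared with $r^2$, the interval is infinite, which proves the claim.

*Step 3: reaching this basin.* Set $\mu=0$, so that $\delta$ is constant and $\Pi=I$. For small $\delta$, the argument used for $D$ gives $\bar P-P^\circ=O(|\delta|)$ at all times.

In the normal form of the true system, the estimate then follows the filter that knows $X$, up to additional terms in $\alpha$ and $\kappa$. By (5), these change (7) by terms polynomial in $q$ and affine in $\eta$, with coefficients $O(|\delta|)$. Since $\varepsilon$ is fixed, for small $\delta$ every solution still ends in $\mathcal D$, and the maps $g_n$ are still $\vartheta$-close to those of Lemma 3.

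Almost every orbit thus enters $\mathcal U_\pm$. There the $g_n$ are contractions that move $(\pm\mathbf1,0)$ by $O(|\delta|)$, so $\limsup|\xi|=O(|\delta|)$. The equation for $S$ is affine in $S$, and differs from that of $S^\circ$ by $O(|Z|+|\delta|)(1+|S|)$. Hence $\limsup|S-S^\circ|=O(|\delta|)$. The constants do not depend on the orbit.

So for a small $\delta_*$ and every $|\delta|<\delta_*$, almost every orbit eventually satisfies (11). Let $\mathcal O$ be the set of initial estimates with $|\delta|<\delta_*$ whose solution for $\mu=0$ satisfies (11) at some time. It is open, and has full measure by Fubini's theorem. Condition (11) persists, at that time, for nearby initial estimates and small $\mu>0$. Compactness of $\mathcal K$ and Step 2 complete the proof. ∎

### 5.3 Odometer–GNSS navigation: two counterexamples

Consider the planar car $\dot w=Rc$, $y=w$. We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. The heading error $\theta$ and the position error $e$ obey
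$$\dot\theta=-\alpha,\qquad\dot e=(e^{i\theta}-1)c-\kappa-i\alpha e,\qquad Z=e.$$
The first example shows that the bound on $\varepsilon$ cannot be removed from Theorem 2.

**Theorem 4 (Locking at 120°).** Let $0<\theta_*<1$. There are periodic signals $c(t),W(t)$ and an admissible constant tuning $Q=\operatorname{diag}(1,\bar q,\bar q)$ with the following property. If $P(0)$ and $e(0)$ are small enough and $\theta(0)\in[\theta_*,2\pi-\theta_*]$, then the heading error at the end of each period is eventually within $\theta_*$ of $4\pi/3$.

**Proof.** *An ideal half-period.* Let $h>0$ be small and $\bar q=0$. The car waits for a time $h^2$, moves by $1-ih$, waits for a time 1, and moves by $ih$, all with $W=0$. It then takes a position fix, which we parametrize by the accumulated information $\tau=\int W$. For now, the moves and the fix take no time.

Start from $P=0$, $e=0$ and $\theta=\theta_0\in(0,2\pi)$. Before the fix, $e=e^{i\theta_0}-1$, and $P$ is the covariance of
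$$\xi_\theta=n_0+n_1,\qquad\xi_w=in_0-hn_1,$$
where $n_0,n_1$ are independent with variances $h^2$ and 1. Thus $P_{ww}=h^2I$ and $\xi_\theta=\langle\beta,\xi_w\rangle$, where
$$\beta=i-1/h=-|\beta|e^{-i\varphi},\qquad\varphi=\arctan h.$$

During the fix, $\kappa=e/(h^{-2}+\tau)$ and $\alpha=\langle\beta,\kappa\rangle$. With $\sigma=h^2\tau/(1+h^2\tau)\in[0,1)$, we obtain $e^{-i\theta}e=(1-\sigma)(1-e^{-i\theta_0})$ and
$$\frac{d\theta}{d\sigma}=-2|\beta|\sin\frac{\theta_0}2\,\sin\Big(\theta-\frac{\theta_0}2+\varphi\Big).$$
As $h\to0$, the value of $\theta$ at $\sigma=1$ tends to $\theta_0/2$, uniformly on compact subsets of $(0,2\pi)$. Fix $h$ so that the difference is below $\theta_*/8$ on $[\theta_*/4,2\pi-\theta_*/4]$.

*Removing the idealizations.* Start now from the set $\mathcal T$ defined by $|e|\le r$, $P_{ww}\preceq rI$ and $P_{\theta\theta}\le5|\beta|^2r$. During the fix, $P_{ww}^{-1}P_{w\theta}$ is constant and
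$$(h^{-2}+\tau)^{-1}I\preceq P_{ww}\preceq\tau^{-1}I.$$
So $e=O(1/\tau)$ and $\alpha=O(1/\tau^2)$, uniformly on $\mathcal T$. By continuity on bounded ranges of $\tau$, for small $r$ and all large $\tau$ the final heading error is strictly within $\theta_*/4$ of $\theta_0/2$.

The variance of $\xi_\theta-\langle\beta,\xi_w\rangle$ is at most $|\beta|^2r$ before the fix, and the fix does not increase it. Hence $P_{\theta\theta}\le2|\beta|^2(r+1/\tau)$ afterwards. For a large finite $\tau$, the final $(e,P)$ satisfies the three inequalities of $\mathcal T$ strictly.

By continuity, these conclusions persist when $\bar q>0$ is small and the moves and the fix last a short positive time. Indeed, after rescaling time in those phases, $Q$ is multiplied by their duration.

*The full period.* Follow this half-period by its mirror image, which changes the sign of $\theta$. On $(0,2\pi)$ the mirror image acts approximately as $\theta\mapsto\theta/2+\pi$. One period thus maps $\theta$ to within $3\theta_*/8$ of $\theta/4+\pi$, and maps $[\theta_*,2\pi-\theta_*]\times\mathcal T$ into itself. Therefore $\limsup|\theta-4\pi/3|\le\theta_*/2$ at the ends of the periods.

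The tuning is admissible, since $\bar q>0$ and consecutive fixes are separated by a nonzero displacement. ∎

The second example explains why we work in continuous time.

**Proposition 3.** Consider the discrete-time car $x_n=x_{n-1}+R(1,0)^T$, $y_n=x_n$, with constant $R$. Tune the IEKF with $Q=\operatorname{diag}(\varepsilon^2,\bar q,\bar q)$ and isotropic measurement noise, and let it use its stationary gain and the update $\hat\chi\bullet\exp(KZ)$ of [1]. For all $\varepsilon,\bar q>0$, it fails to converge from a nonempty open set of initial errors.

**Proof.** Write $e=e_1+ie_2$. The linearized system splits into $e_1$ and $(\theta,e_2)$, so $\alpha=ke_2$ and $\kappa=k_1e_1+ik_2e_2$. The closed-loop matrix $\Theta$ of the $(\theta,e_2)$ block is stable, which forces $k\ne0$.

Propagation adds $e^{i\theta}-1$ to $e$, and the update is
$$\theta^+=\theta-\alpha,\qquad e^+=e^{-i\alpha}\Big(e-\frac{e^{i\alpha}-1}{i\alpha}\kappa\Big).$$
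All points with $\theta=0$ and $e_2=2\pi/k$ are fixed, since the correction is a full turn. Put $v=(\theta,e_2-2\pi/k)$. Expanding near $(e_1,v)=0$, one complete step gives
$$v^+=\big(\Theta+O(|e_1|+|v|)\big)v,\qquad e_1^+=e_1+O(|v|).$$
From a neighborhood of this point, $v$ decays geometrically and $e_1$ stays small. The lateral error tends to $2\pi/k$. ∎

## 6 Conclusion

The commutation relations of two-frames systems do more than make the error autonomous. With isotropic noise and perfect gyroscopes, they split the TFG-IEKF into a linear filter and an attitude filter, for errors of any size. With accurate gyroscopes enough of this structure survives to give almost global convergence, and a non-local guarantee when biases are estimated.

Several questions remain open. We have not computed $\varepsilon_0$, and we do not know whether case (b) of Theorem 2 holds when the excitation has no mean. Theorem 2 does not cover anisotropic or estimate-dependent noise matrices, and Theorem 3 does not cover body-frame outputs or large calibration errors.

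## 7 Appendix

### 7.1 Two lemmas on slow Riccati equations

**Lemma 4.** In the setting of Lemma 1, let the coefficients be bounded and the system uniformly observable. Let $\bar P,S$ be bounded and satisfy $\dot S=A_1+A_2S-\bar KM$. Then $M^TWM$ is persistent.

**Proof.** For a constant vector $v$, the function $\xi=(v,Sv)$ has output $Mv$. It solves $\dot\xi=\mathcal A\xi$ up to a bounded multiple of $W^{1/2}Mv$. On an observability window, it therefore differs from the free solution with the same initial value by at most $C\|W^{1/2}Mv\|_{L^2}$. The weighted output of that free solution has $L^2$ norm at most $C'\|W^{1/2}Mv\|_{L^2}$. By observability, this norm is at least a positive constant times $|v|$. ∎

**Lemma 5.** Let $\dot\Pi=\varepsilon(Q_1-\Pi J_1\Pi)$ on an interval, and let $0<\nu\le1$. Suppose that $Q_1$ and the initial value of $\Pi$ lie between $\nu I$ and $I/\nu$. Suppose that $0\preceq J_1\preceq I/\nu$, and that $\int J_1\succeq\nu TI$ on every subinterval of length $T$. If $\varepsilon$ is small enough in terms of $\nu$ and $T$, then $\nu I\preceq\Pi\preceq4I/\nu$ throughout.

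**Proof.** Riccati flows preserve the order of symmetric matrices, and $\nu I$ is a subsolution. This gives the lower bound.

The inverse $Y=\Pi^{-1}$ obeys $\dot Y=\varepsilon(J_1-YQ_1Y)$. The solution starting at $\nu I/2$ stays above $\nu I/4$ for a time $T$, and ends above
$$\big(\nu/2+3\varepsilon T\nu/4-O(\varepsilon^2)\big)I\succeq\nu I/2.$$
Comparison and induction over the windows give the upper bound. ∎

### 7.2 Proof of Proposition 2

Lemma 4 applied to $(\Sigma,L_s)$ shows that $J$ is persistent. By (K), it suffices to prove the estimates for one Riccati solution, since all others approach it. We take $(\Pi,S,\bar P)(0)=(\Pi_*,0,I)$, with $\Pi_*=1$ in case (a).

Consider the maximal interval on which $|S-L_s|+|\bar P-\Sigma|\le\sqrt\varepsilon$. There,
$$\tilde Q_{11}=\varepsilon^2\Lambda_R,\qquad\tilde Q_{21}=O(\varepsilon^2),\qquad\tilde Q_{22}=\bar Q+O(\varepsilon^2),$$
and $J_1=M^TWM=J+O(\sqrt\varepsilon)$ is persistent. Lemma 5 bounds $\Pi$ and $\Pi^{-1}$. With $D=\bar P-\Sigma$, equations (3) and (4) give
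$$\begin{aligned}\dot D&=F^\circ D+DF^{\circ T}-DH^TWHD+O(\varepsilon^2),\\ \tfrac d{dt}(S-L_s)&=F^\circ(S-L_s)-DH^TWM+O(\varepsilon).\end{aligned}$$
Exponential stability of $F^\circ$ yields $D=O(\varepsilon)$, and then $S-L_s=O(\varepsilon)$. For small $\varepsilon$ the interval is therefore infinite.

In cases (b) and (c), put $\Delta=\Pi-\Pi_*$. The signal $N=\Lambda_R-\Pi_*J\Pi_*$ has mean zero, and
$$\dot\Delta=-\varepsilon\Pi J_1\Delta-\varepsilon\Delta J_1\Pi_*+\varepsilon N+O(\varepsilon^2).$$
The flow of $-\varepsilon\Pi J_1$ contracts the form $v^T\Pi^{-1}v$ at a rate proportional to $\varepsilon$. The flow of $-\varepsilon\Pi_*J_1$ does not increase $v^T\Pi_*^{-1}v$. So the kernel of this equation between times $\tau$ and $t$ is $O(e^{-\nu\varepsilon(t-\tau)})$ for some $\nu>0$, and its derivative in $\tau$ is $O(\varepsilon e^{-\nu\varepsilon(t-\tau)})$.

For any $r>0$ there is $C_r$ such that $|\int_\tau^tN|\le r(t-\tau)+C_r$. Integration by parts gives $|\Delta|\le C(r+\varepsilon C_r+\varepsilon)$. Hence $\Delta=o(1)$. ∎

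### 7.3 Proof of Lemma 3

We choose a small radius $r$ first, and then $\vartheta$.

*Near the poles.* Let $\mathcal U_\pm=\{|q\mp\mathbf1|<r,\ |\eta|<1\}$. By condition 1, for small $r$ and $\vartheta$ the $g_n$ are uniform contractions of these sets into themselves.

*Every orbit ends near $\mathcal N=\mathcal E\cup\{\pm\mathbf1\}$.* Let $n_0$ be the number of values of $\ell$ on $\mathcal N$. By compactness there is $h>0$ such that $\ell-\ell\circ f\ge(4n_0+2)h$ at all points at distance at least $r$ from $\mathcal N$. There is then $h'\in(0,h]$ such that $\ell-\ell\circ f\ge h'$ wherever $\ell$ is at distance at least $h$ from $\ell(\mathcal N)$.

Take $\vartheta$ so small that the quaternion components $q^n$ of any orbit in $\mathcal D$ satisfy
$$\ell(q^{n+1})\le\ell(f_n(q^n))+h'.$$
Thus $\ell(q^n)$ can increase only when it is within $h$ of $\ell(\mathcal N)$, and then by at most $h$. So it never crosses upwards a level at distance at least $2h$ from $\ell(\mathcal N)$. Its upper and lower limits therefore differ by at most $4n_0h$.

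Each visit at distance at least $r$ from $\mathcal N$ lowers $\ell$ by at least $(4n_0+1)h$. There are thus finitely many such visits. An orbit that does not enter $\mathcal U_\pm$ must eventually stay within $r$ of $\mathcal E$.

*The orbits that stay near $\mathcal E$ form a null set.* Let $\mathcal Y_n\subset\mathcal D$ be the set of points whose orbit, started at time $n$, always stays within $r$ of $\mathcal E$. For two distinct points $(q,\eta)$ and $(\tilde q,\tilde\eta)$ of $\mathcal Y_n$, put
$$D_0=|q_0-\tilde q_0|\le2r,\qquad D_1=|\mathbf q-\tilde{\mathbf q}|+|\eta-\tilde\eta|.$$
Suppose $D_1\le D_0$. Then $q$ and $\tilde q$ lie within $5r$ of one point of $\mathcal E$. By condition 3 at that point, their images satisfy
$$D_0^+\ge(\lambda-o(1))D_0,\qquad D_1^+\le(\rho\lambda+o(1))D_0,$$
where $o(1)\to0$ uniformly as $r,\vartheta\to0$. For small $r$ and $\vartheta$ this gives $D_1^+\le D_0^+$ and $D_0^+\ge\rho^{-1/2}D_0$. Iterating contradicts $D_0\le2r$.

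Hence $D_0<D_1$ for all such pairs. Write $\mathbf q=(1-q_0^2)^{1/2}\mathbf n$ with $|\mathbf n|=1$. For small $r$, the inequality implies
$$|q_0-\tilde q_0|\le2\big(|\mathbf n-\tilde{\mathbf n}|+|\eta-\tilde\eta|\big).$$
So $\mathcal Y_n$ lies in a Lipschitz graph and has measure zero. The exceptional initial points lie in the countable union of the preimages of the $\mathcal Y_n$ under diffeomorphisms. ∎
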